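\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\tw}{\widetilde{w}}
\newcommand{\bw}{\overline{w}}
\newcommand{\bT}{\overline{\Theta}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Plurality Vote Trains Wide Binary-Weight Networks with Smooth Activations to Squared Loss $\widetilde O(1/d)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated learning via plurality vote (FedVote), clients upload stochastically rounded weights and the server elects a network with weights $\pm1$. The existing analysis counts the rounding as an error that grows with the number $d$ of weights, and it does not bound the loss of the elected network. We prove a bound on that loss which decreases with $d$. We consider fully connected networks of any fixed depth, with a smooth activation and the squared loss. We assume that a standard limiting kernel of the $n$ training inputs has least eigenvalue at least $2\lambda>0$, and that the width exceeds a polynomial, of large degree, in $n/(\lambda\epsilon)$. With a warm-up and geometric schedules for its clipping threshold and learning rate, FedVote elects a network with training loss $\widetilde O(1/d)$ after $O(\log d)$ rounds, with probability $1-\epsilon$. The hidden factors are polynomial in $n/(\lambda\epsilon)$ and, for the loss, in $\log d$. The result holds for every split of the data among honest clients, any number of local steps, and partial participation. On a given test input the elected network approaches the prediction of the real-valued linearized model, and each client uploads $o(d)$ bits in total. The order $1/d$ cannot be improved uniformly over this class of networks.
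\end{abstract}

\section{Introduction}

Federated learning trains one model on data that stay with many clients \cite{mcmahan}. Networks with binary weights \cite{hubara} suit this setting, because they are cheap both to transmit and to run. Yue et al.~\cite{yue} combined the two ideas in FedVote. Each client trains real latent weights for a few steps, rounds them at random to $\pm1$, and submits the result as a ballot. The server broadcasts the clipped vote shares, and the coordinatewise winner is the network that is deployed.

The purpose of FedVote is to minimize the loss over $\{-1,1\}^d$, and whether it does so was left open. The convergence theorem of \cite{yue} assumes i.i.d.\ clients and bounds the gradient norm at the real-valued weights. That bound contains the total variance of the rounding, which is proportional to $d$ for a fixed clipping threshold. It therefore does not explain why a large elected network should fit the data.

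We show that, for wide networks, training cancels the effect of each round's rounding on the training outputs. If the clipping threshold is lowered slowly, the disputed weights become fewer, and those that remain correct the errors left by the others. In the end the loss is what one would pay for rounding only polylogarithmically many weights. Our results hold under Assumptions~\ref{as:act}--\ref{as:ker} (smooth activation, squared loss with honest clients, positive definite limiting kernel) and at a sufficiently large polynomial width.

\begin{enumerate}
\item At every fixed depth, the loss of the \emph{elected binary network} decreases geometrically until it reaches $\widetilde O(1/d)$. The update rules are those of \cite{yue}; we choose only the initialization and two schedules. No similarity between the clients' datasets is assumed.
\item On a given test input, the elected network agrees up to $o(1)$ with the linearized network trained with real weights. The whole run costs each client $o(1)$ uplink bits per weight.
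\item For one hidden layer with linear activation, no algorithm can improve the order $1/d$. For every architecture covered, the loss of the real-valued global model late in the run equals the clipping threshold up to the hidden factors.
\end{enumerate}

\section{Related Work}

General analyses of training with quantized weights leave an error that depends on the grid spacing and the dimension \cite{li,hou}, and federated analyses also leave an error term \cite{yue,yang}. For nonlinear networks, Bartan and Pilanci \cite{bartan} trained two-layer quantized networks with polynomial activations by semidefinite programming. Zhang et al.~\cite{zhang} studied the tangent kernel of the expectation of a stochastic binary network.

Three works on deployed weights in wide networks are closest to ours. Daliri et al.~\cite{daliri} obtained a loss of order $(\text{width})^{-1/4}$ for one hidden layer, keeping a real scale and offset for every neuron. Eamaz \cite{eamaz} treated deep networks with all weights quantized. His bound on the excess loss is quadratic in the spacing of the last-layer grid, so it does not vanish for a fixed number of levels. His zero-loss theorems keep the weights real. The preprint \cite{threshold} describes low-bit training by kernels, with error terms that decay as small powers of the width. To our knowledge, a loss of $\widetilde O(1/d)$ has not been proved for gradient training of deep networks with weights $\pm1$, even on a single machine.

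The idea of letting unrounded coordinates compensate for rounded ones comes from discrepancy theory \cite{lovett,alweiss}. Chee et al.~\cite{chee} applied it after training, to a first-order model of the network. For randomly oriented low-rank quadratics, \cite{quadratic} shows that gradient descent with stochastic rounding visits a point whose error depends on the rank instead of the dimension. We show that a federated vote performs this compensation on the nonlinear network itself.

Our contraction argument follows the neural tangent kernel literature \cite{jacot,du,lee}, including its federated version \cite{huang}. Those proofs keep the weights close to their initial values, whereas one round of voting moves them by a distance of order $\sqrt d$ up to logarithms. We instead keep the \emph{law} of the trajectory close to that of a vote without training. That vote is a Wright--Fisher process with clipping \cite{ewens}; Livnat et al.~\cite{livnat} analyzed weak selection in a related model of evolution. Transferring very likely events from a product measure through relative entropy is a standard device in the theory of hydrodynamic limits \cite{gpv}.

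\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, $\|\cdot\|_F$ is the Frobenius norm, and $\odot$ is the entrywise product. Scalar functions act on vectors entry by entry.

\subsection{Quantized Neural Networks}
The network has width $N\geq3$ and weights $u=(W^1,\dots,W^L)$ with $W^l\in\R^{N\times N}$, so $d=LN^2$. On an input $x^0=x\in[-1,1]^N$ it computes
\begin{equation}
z^l=\frac{W^lx^{l-1}}{\sqrt N},\qquad x^l=\sigma(z^l),\qquad g(u,x)=\frac{a^\top x^L}{\sqrt N}.
\end{equation}
A shorter input is brought to length $N$ by repeating it, or by any fixed feature map into $[-1,1]^N$. As in \cite{yue}, the output layer is random and is not trained. We draw $a$ uniformly from $\{-1,1\}^N$. A network with $u\in\{-1,1\}^d$ thus has no real-valued parameter.

\subsection{Federated Learning}
The examples $(x_j,y_j)$, $j\in[n]$, are split in an arbitrary way into nonempty sets $\mathcal D_1,\dots,\mathcal D_{M_0}$, one for each client. With the residual $r(u)=(g(u,x_j)-y_j)_{j\in[n]}$, the objectives are
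\begin{equation}
f_m(u)=\frac{1}{2|\mathcal D_m|}\sum_{j\in\mathcal D_m}r_j(u)^2,\qquad
f(u)=\frac1{M_0}\sum_{m=1}^{M_0}f_m(u)=\frac12\|r(u)\|_\Omega^2 .
\end{equation}
Here $\|r\|_\Omega^2=r^\top\Omega r$ for a diagonal matrix $\Omega$ of trace one with $n^{-2}I\preceq\Omega\preceq I$.

\section{FedVote with Annealed Clipping}

We describe FedVote with unweighted votes and the normalization $\varphi=\tanh$. A gain inside $\tanh$ only rescales the learning rate. The global state in round $k$ is the normalized weight $\tw^{(k)}=2p^{(k)}-1$, where $p^{(k)}$ holds the vote shares clipped to $[q_k,1-q_k]$.

\subsection{Local Model Training and Transmission}
In each round, $M$ of the $M_0$ clients are sampled uniformly. Each starts from $h_0=\varphi^{-1}(\tw^{(k)})$ and takes $\tau$ steps
\begin{equation}\label{eq:local}
h_{t+1}=h_t-\eta_k\nabla_hf_m(\varphi(h_t);\xi_t)
\end{equation}
on minibatches $\xi_t$. It then sends a ballot in $\{-1,1\}^d$ with mean $\varphi(h_\tau)$, using independent coins for all coordinates and clients.

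\subsection{Global Model Aggregation and Broadcast}
The server averages the ballots to get $\bw^{(k+1)}$. It elects $w^{(k+1)}=\sign(\bw^{(k+1)})$, with fair coins for ties. It broadcasts $\tw^{(k+1)}$, which is $\bw^{(k+1)}$ clipped to $[-1+2q_{k+1},1-2q_{k+1}]$.

\subsection{Initialization and Schedules}
The server starts with all vote shares equal to $1/2$. It simulates $\lceil M\ln(1/q_0)\rceil$ rounds with learning rate zero and threshold $q_0$. This warm-up uses no data and no communication, and its last round defines $\bw^{(0)},\tw^{(0)},w^{(0)}$. From then on,
\begin{equation}\label{eq:sched}
q_k=q_0(1-\rho)^k,\qquad \eta_k=\frac{\gamma}{\tau q_k}.
\end{equation}

Let $D_k=\diag(1-(\tw^{(k)})^2)$, with diagonal entries $D_{k,i}$. This matrix gives both the variance of an untrained ballot and the derivative of $\varphi$. We call the process with all learning rates equal to zero the \emph{neutral vote}, and we denote its law by $\QQ$.

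\begin{lemma}[Neutral vote]\label{lem:neutral}
Let $M\geq2$ and $q_0\leq\rho\leq1/(2M)$. Under $\QQ$, the trajectories of the $d$ coordinates are i.i.d., symmetric under negation, and independent of $a$. The vector $w^{(k)}$ is uniform and independent of $D_k$. Moreover,
\begin{equation}
\frac{q_k}{M^2}\leq s_k\triangleq\E D_{k,i}^2\leq\E D_{k,i}\leq\delta_k\triangleq8Mq_k,\qquad
\E\big(w_i^{(k)}-w_i^{(0)}\big)^2\leq\frac{80q_0}{\rho}.
\end{equation}
\end{lemma}
The lemma explains \eqref{eq:sched}. The response of the outputs to a gradient step is proportional to $s_k$, and the learning rate makes up for its decay. All proofs are in the appendix.

\section{Analysis of Algorithm}

\subsection{Assumptions}
\begin{assumption}[Activation]\label{as:act}
$\sigma$ is four times continuously differentiable. The value $|\sigma(0)|$ and the absolute values of the first four derivatives are at most $c_\sigma$.
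\end{assumption}
Examples are $\tanh$, softplus, GELU and the identity.

\begin{assumption}[Clients]\label{as:data}
All clients follow the protocol, $2\leq M\leq M_0$, and $|y_j|\leq1$. In each round, the clients and minibatches are drawn independently of the past and of the rounding coins. Each minibatch is a uniform sample, of any fixed size, from its client's data.
\end{assumption}

Let $\Sigma^0_{jj'}=x_j^\top x_{j'}/N$. For $Z\sim\mathcal N(0,\Sigma^{l-1})$, let $\Sigma^l=\E[\sigma(Z)\sigma(Z)^\top]$ and $\dot\Sigma^l=\E[\sigma'(Z)\sigma'(Z)^\top]$.

\begin{assumption}[Kernel]\label{as:ker}
$\Sigma^{L-1}\odot\dot\Sigma^L\succeq2\lambda I$ for some $\lambda\in(0,1]$.
\end{assumption}
This is the usual condition for real-valued networks \cite{du}. It holds for some $\lambda$ whenever $\sigma$ is not affine and the inputs are pairwise linearly independent (see the end of Appendix~\ref{ap:kernel}). If the inputs are repetitions of fixed shorter vectors, $\lambda$ does not depend on $N$.

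\subsection{Convergence Analysis}
Fix a test input $x_{n+1}\in[-1,1]^N$. Let $G(u)=(g(u,x_j))_{j\leq n+1}$, let $J(u)$ be its Jacobian, and put $\bT=J(w^{(0)})J(w^{(0)})^\top$. Let $\Theta$ be the leading $n\times n$ block of $\bT$, and let $\theta$ hold the first $n$ entries of its last column. When $\Theta$ is invertible, gradient descent with real weights on the network linearized at $w^{(0)}$ converges to the prediction
\begin{equation}
g_{\rm lin}(x_{n+1})=g(w^{(0)},x_{n+1})-\theta^\top\Theta^{-1}r(w^{(0)}).
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:act}--\ref{as:ker} hold and let $\epsilon\in(0,1/2)$. There are $\gamma,\rho\in(0,1)$ and $\Lambda$ with
\[
\max\{1/\gamma,1/\rho\}\leq\Lambda\leq C\big(n/(\lambda\epsilon)\big)^{C_0},
\]
where $C_0$ is absolute and $C$ depends only on $L$ and $c_\sigma$, such that the following holds. Run FedVote for $K$ rounds with the warm-up, the schedules \eqref{eq:sched}, and any $\tau\geq1$, where
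\begin{equation}\label{eq:cond}
N^{-1/16}\leq q_0\leq\frac1{\Lambda\ln N},\qquad q_K\geq\frac{q_0^{-16}}{N^2}.
\end{equation}
Then, with probability at least $1-\epsilon$, $\Theta$ is invertible and:
\begin{enumerate}
\item[(i)] $f(w^{(k)})\leq\Lambda(1-\rho)^k$ and $f(\tw^{(k)})\leq\Lambda(1-\rho)^k$ for all $0\leq k\leq K$;
\item[(ii)] $|g(w^{(K)},x_{n+1})-g_{\rm lin}(x_{n+1})|\leq\Lambda\big(\sqrt{q_0}+(1-\rho)^{K/2}\big)$;
\item[(iii)] if each ballot is sent as the list of coordinates where it differs from the sign of the last broadcast, every client uploads at most $\Lambda q_0d\ln N$ bits in total.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
In Theorem~\ref{thm:main}, suppose $N\geq(\Lambda\ln N)^{32}$. Take $q_0=(\Lambda\ln N)^{-2}$ and the largest $K$ allowed by \eqref{eq:cond}. Then $K\leq2\Lambda\ln N$, and with probability at least $1-\epsilon$,
\begin{equation}
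f(w^{(K)})\leq\frac{2L\Lambda(\Lambda\ln N)^{34}}{d},
\end{equation}
the difference in (ii) is at most $2/\ln N$, and every client uploads at most $d/\ln N$ bits.
\end{corollary}
Indeed, for this $K$ we have $N^{-2}\leq(1-\rho)^K\leq2q_0^{-17}/N^2\leq q_0$.

\begin{remark}
Since $f\geq0$, the corollary bounds the gap between the elected network and the best binary network, and also the gap to the best real-valued one.
\end{remark}

\begin{remark}
The proof has two parts that depend on each other. Under the neutral vote the weights in every round are i.i.d., so the network is well behaved outside an event of probability $e^{-\kappa/2}$, for a large parameter $\kappa$. While it is well behaved, training reduces the residual at a cost of $O(M\|r\|^2/q_k)$ in relative entropy per round. These costs sum to much less than $\kappa$, so FedVote is also unlikely to enter the bad event. For the argument to close, the squared nonlinear effect of a round must be $O(\kappa\delta_k^2+\delta_k)$, with only one power of $\kappa$. This is the main estimate of Lemma~\ref{lem:pair}.
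\end{remark}

\section{Tightness of the Bounds}

\begin{proposition}\label{prop:tight}
(a) Let $L=1$ and $\sigma(z)=z$, and let $N\geq n$ be a power of two. There is a dataset satisfying Assumption~\ref{as:ker} with $\lambda=1/2$ on which every binary network has $f\geq1/(2d)$.

(b) In Theorem~\ref{thm:main}, suppose also that $q_K\leq q_0^3$. Then $f(\tw^{(K)})\geq q_0q_K/(2n^2)$ with probability at least $1-2\epsilon$.
\end{proposition}
By (a), the power of $d$ in Corollary~\ref{cor:main} is the best that holds for the whole class. We do not claim that it is optimal for each depth and activation. Part (b) and Theorem~\ref{thm:main} place $f(\tw^{(K)})$ between $q_0q_K/(2n^2)$ and $\Lambda q_K/q_0$. The clipping threshold, introduced in \cite{yue} for numerical reasons, therefore determines the accuracy in this regime.

\section{Conclusion}
For sufficiently wide networks with smooth activations, FedVote with annealed clipping minimizes the squared loss over binary weights up to $\widetilde O(1/d)$, however the data are divided. The guarantee concerns the dependence on $d$. The degree of the polynomial in $n/(\lambda\epsilon)$ is large, and the theorem gives no useful bound at practical widths. It also stays in the kernel regime, and it does not cover ReLU, batch normalization, or Byzantine clients.

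\appendices
\section{Missing Proofs}

\subsection{Conventions}
The constants $C,c>0$ depend only on $L$ and $c_\sigma$ and may change from line to line. We fix
\begin{equation}
\gamma=c\lambda/n^7,\qquad\rho=\gamma\lambda/(4n^6)
\end{equation}
with $c$ small enough. The letter $A$ stands for numbers between $1$ and $C(n/\lambda)^{O(1)}$. They may also change, but they never depend on $N,q_0,K,\tau,\epsilon$, or the parameter $\kappa$ below. In particular $M\leq n$, $1/\gamma$ and $1/\rho$ are at most $A$. We choose $\Lambda$ last, so we may assume $Aq_0\leq\epsilon^2$ for each of the finitely many $A$ that occur.

Let $\kappa\in[q_0^{-1},q_0^{-2}]$; its value is chosen in the proof of Theorem~\ref{thm:main}. By \eqref{eq:cond},
\begin{equation}\label{eq:stand}
\kappa\geq\Lambda\ln N,\qquad N\geq\kappa^8,\qquad q_k\geq\kappa^8/N^2\quad(k\leq K),\qquad K\leq2\rho^{-1}\ln N\leq1/q_0.
\end{equation}
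An event is \emph{very likely} if it fails with probability at most $CNe^{-\kappa}$. We use three standard facts.
\begin{enumerate}
\item[(F1)] (Bernstein) For independent centered $Y_i$ with $|Y_i|\leq b$ and total variance at most $V$, we have $|\sum Y_i|\leq\sqrt{2\kappa V}+\kappa b$ with probability at least $1-2e^{-\kappa}$. Hence independent $Y_i\in[0,b]$ satisfy $\sum Y_i\leq2\sum\E Y_i+2\kappa b$ with the same probability.
\item[(F2)] (Hoeffding; Hanson--Wright \cite[Thm.~2.1]{rv}) For a fixed vector $v$ and matrix $B$, each of $|a^\top v|\leq\sqrt{2\kappa}\|v\|$ and $\|Ba\|\leq\|B\|_F+C\sqrt\kappa\|B\|$ holds with probability at least $1-2e^{-\kappa}$.
\item[(F3)] \cite[Thm.~4.4.5]{vershynin} An $N\times N$ matrix with independent centered entries in $[-1,1]$ has norm at most $C\sqrt N$ with probability at least $1-2e^{-N}$.
\end{enumerate}

For a fixed input, let $\alpha^l=(\partial x^L/\partial x^l)^\top a$ and $\beta^l=\sigma'(z^l)\odot\alpha^l$. Then
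\begin{equation}\label{eq:back}
\alpha^L=a,\qquad\alpha^l=\frac{(W^{l+1})^\top\beta^{l+1}}{\sqrt N},\qquad
\frac{\partial g}{\partial W^l_{\mu\nu}}=\frac{\beta^l_\mu x^{l-1}_\nu}{N}.
\end{equation}
We will need the following bounds in every layer:
\begin{equation}\label{eq:B}
\|W^l\|,\ \|x^l\|,\ \|\alpha^l\|\leq C\sqrt N,\qquad\|x^l\|_\infty,\ \|\alpha^l\|_\infty\leq C\sqrt\kappa.
\end{equation}
They give the same bounds for $\beta^l$, and hence $\|\nabla g\|\leq C$ and $\|\nabla g\|_\infty\leq C\kappa/N$. Finally, $|(\ln\varphi')'|\leq2$ implies
\begin{equation}\label{eq:tanh}
|\varphi'(h+s)-\varphi'(h)|\leq3\varphi'(h)/\kappa\qquad(|s|\leq1/\kappa).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:neutral}}
Without training, each coordinate evolves on its own, starts from zero, and follows a rule that commutes with negation. This gives the statements on independence and symmetry.

We have $\E[1-(\bw_i^{(k+1)})^2\mid\tw_i^{(k)}]=(1-1/M)D_{k,i}$. Clipping affects only unanimous votes, and for these $D_{k+1,i}\leq4q_{k+1}$. Thus
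\[
\E D_{k+1,i}\leq(1-1/M)\E D_{k,i}+4q_{k+1}.
\]
After the warm-up, $\E D_{0,i}\leq q_0+4Mq_0\leq\delta_0$. Since $(1-1/M)/(1-\rho)\leq1-1/(2M)$, induction gives $\E D_{k,i}\leq\delta_k$.

In the vote that produces $\tw^{(k)}$, the first two ballots differ in coordinate $i$ with probability at least $2q_k(1-q_k)\geq q_k$. In that case $D_{k,i}\geq2/M$. Hence $s_k\geq q_k/M^2$.

Finally, write $w_i^{(k)}-w_i^{(0)}$ as the sum of four terms: $w_i^{(k)}-\tw_i^{(k)}$, the martingale $\sum_{k'<k}(\bw_i^{(k'+1)}-\tw_i^{(k')})$, the total clipping displacement, and $\tw_i^{(0)}-w_i^{(0)}$. Because $(w_i^{(k)}-\tw_i^{(k)})^2\leq D_{k,i}$, their second moments are at most $8Mq_0$, $8q_0/\rho$, $4q_0^2/\rho^2$ and $8Mq_0$. These sum to at most $20q_0/\rho$, and Cauchy--Schwarz finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
We first state four lemmas, which are proved in the following subsections.

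\begin{lemma}[Two coupled random networks]\label{lem:pair}
Let $(u_i,u_i')$, $i\in[d]$, be i.i.d.\ pairs in $[-1,1]^2$, independent of $a$. Suppose $\E u_i=\E u_i'=0$ and $\E(u_i'-u_i)^2\leq\delta$, where $\kappa^6/N^2\leq\delta\leq1$. Fix an input, and let $\Delta$ denote a value at $u'$ minus the value at $u$. Then $\E g(u)^2\leq C$ and $\E(\Delta g)^2\leq C\delta$. It is very likely that \eqref{eq:B} holds at $u$ and $u'$ and that
\begin{gather}
\|\Delta x^l\|^2\leq C\delta N,\qquad\|\Delta\beta^l\|^2\leq C(\delta N+\kappa),\qquad(\Delta g)^2\leq C\kappa\delta,\label{eq:first}\\
\big(\Delta g-\nabla g(u)^\top(u'-u)\big)^2\leq C(\kappa\delta^2+\delta/\kappa).\label{eq:second}
\end{gather}
\end{lemma}

Put $J_k=J(\tw^{(k)})$ and $r_k=r(\tw^{(k)})$. Let $\mathcal F_k$ be generated by $a$ and $(\bw^{(k')},w^{(k')})_{0\leq k'\leq k}$. Let $D_k^l$ be the $N\times N$ array of the entries $D_{k,i}$ that belong to layer $l$. Define $E_k\in\mathcal F_k$ as the event that the following hold for all layers and all $n+1$ inputs.
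\begin{enumerate}
\item[(R1)] The bounds \eqref{eq:B} hold at $\tw^{(k)}$ and at $w^{(0)}$.
\item[(R2)] All row and column sums of $D_k^l$ are at most $2(\delta_kN+\kappa)$.
\item[(R3)] $\|J_kD_k^{1/2}\|_F^2\leq Cn\delta_k$ and $\|J_kD_k^2J_k^\top-s_k\bT\|\leq A\sqrt{q_0}\,q_k$.
\item[(R4)] $(g(w^{(k)})-g(\tw^{(k)}))^2\leq C\kappa\delta_k$.
\item[(R5)] If $k\geq1$, then $\|G(\tw^{(k)})-G(\tw^{(k-1)})-J_{k-1}(\bw^{(k)}-\tw^{(k-1)})\|_\infty^2\leq C(\kappa\delta_k^2+\delta_k/\kappa)$.
\end{enumerate}

\begin{lemma}[Regularity of the neutral vote]\label{lem:regular}
The event $\mathcal B=\bigcup_{k\leq K}E_k^c$ satisfies $\QQ(\mathcal B)\leq e^{-\kappa/2}$.
\end{lemma}

\begin{lemma}[Initial kernel]\label{lem:kernel}
$\Theta\succeq\lambda I$ with probability at least $1-Cn^2N^{-1/2}$.
\end{lemma}

Below, a vector in $\R^n$ is padded with a zero when it is multiplied by $\bT$ or $J^\top$.

\begin{lemma}[One round of training]\label{lem:round}
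Let $k<K$. Condition on $\mathcal F_k$, and suppose that $E_k$ holds and $\|r_k\|^2\leq\kappa q_k$. For every participating client and all minibatches,
\begin{equation}\label{eq:disp}
\|h_\tau-h_0\|_\infty\leq1/\kappa,\qquad\|h_\tau-h_0\|^2\leq\|r_k\|^2/q_k.
\end{equation}
Moreover, with $\gamma_k=\gamma s_k/q_k\in[\gamma/n^2,8n\gamma]$,
\begin{equation}\label{eq:step}
G(\tw^{(k+1)})-G(\tw^{(k)})=-\gamma_k\bT\omega_k+e_k,
\end{equation}
where the random vectors $\omega_k\in\R^n$ and $e_k\in\R^{n+1}$ satisfy
\begin{equation}\label{eq:err}
\begin{gathered}
\|\omega_k\|\leq2\|r_k\|,\qquad\|\E\omega_k-\Omega r_k\|\leq C\gamma n^2\|r_k\|,\\
\E\big[\|e_k\|^2\ind_{E_{k+1}}\big]\leq A\big(q_0\|r_k\|^2+q_k+\kappa q_k^2\big).
\end{gathered}
\end{equation}
\end{lemma}

We now prove the theorem.

\emph{Step 1: stopping.} Let $T$ be the first $k\leq K$ at which one of the conditions $\Theta\succeq\lambda I$, $E_k$, and $\|r_k\|^2\leq\kappa q_k$ fails. Put $T=\infty$ if there is no such $k$. Modify FedVote by using learning rate zero in all rounds $k\geq T$. Let $\PP$ be the law of the modified process; expectations below refer to it. With shared randomness it coincides with FedVote on $\{T>K\}$. Define
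\[
S_k=\{T\geq k\}\cap E_k,\qquad\phi_k=\frac{\E[\|r_k\|_\Omega^2\ind_{S_k}]}{q_k},\qquad\Phi=\sum_{k=0}^K\phi_k.
\]
Note that $S_{k+1}=\{T>k\}\cap E_{k+1}$ and $\{T>k\}\subseteq S_k$.

\emph{Step 2: contraction.} On $\{T>k\}$ we have $\|\bT\|\leq Cn$ by (R1), and $r_k^\top\Omega\Theta\Omega r_k\geq\lambda n^{-4}\|r_k\|^2$. By \eqref{eq:err} and the choice of $\gamma$ and $\rho$,
\begin{align*}
\E\big[\|r_k-\gamma_k\Theta\omega_k\|_\Omega^2\,\big|\,\mathcal F_k\big]
&\leq\|r_k\|_\Omega^2-\gamma_k\big(2\lambda n^{-4}-C\gamma n^3\big)\|r_k\|^2\\
&\leq(1-4\rho)\|r_k\|_\Omega^2.
\end{align*}
Apply $\|v+v'\|_\Omega^2\leq(1+\rho)\|v\|_\Omega^2+(2/\rho)\|v'\|^2$ to the first $n$ entries of \eqref{eq:step}. The term $Aq_0\|r_k\|^2$ that results is at most $\rho\|r_k\|_\Omega^2$, because $q_0$ is small. Hence, on $\{T>k\}$,
\[
\E\big[\|r_{k+1}\|_\Omega^2\ind_{E_{k+1}}\,\big|\,\mathcal F_k\big]\leq(1-2\rho)\|r_k\|_\Omega^2+A(q_k+\kappa q_k^2).
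\]
Taking expectations and dividing by $q_{k+1}$ gives $\phi_{k+1}\leq(1-\rho)\phi_k+A(1+\kappa q_k)$. Lemma~\ref{lem:pair} gives $\phi_0\leq C/q_0$. Summing over $k$, with $K\leq1/q_0$ and $\sum_kq_k\leq q_0/\rho$, we obtain
\begin{equation}\label{eq:Phi}
\Phi\leq A(1/q_0+\kappa q_0).
\end{equation}

\emph{Step 3: change of measure.} The relative entropy of a sign with mean $\varphi(h+s)$ with respect to a sign with mean $\varphi(h)$ is $\int_0^st\varphi'(h+t)\,dt\leq s^2/2$. Condition on $\mathcal F_k$ and on the clients and minibatches of round $k$. By \eqref{eq:disp}, the ballots have relative entropy at most $\ind_{T>k}M\|r_k\|^2/q_k$ with respect to neutral ballots. Averaging over clients and minibatches, and then counting the votes, cannot increase it. The laws $\PP$ and $\QQ$ agree on $\mathcal F_0$, so the chain rule gives $\KL(\PP\|\QQ)\leq n^3\Phi$ on $\mathcal F_K$.

Data processing gives $\PP(\mathcal B)\ln(1/\QQ(\mathcal B))\leq\KL(\PP\|\QQ)+\ln2$. Thus $\PP(\mathcal B)\leq2(n^3\Phi+1)/\kappa$ by Lemma~\ref{lem:regular}. Markov's inequality gives
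\[
\sum_{k\leq K}\PP\big(S_k\cap\{\|r_k\|^2>\kappa q_k\}\big)\leq n^2\Phi/\kappa.
\]
Together with Lemma~\ref{lem:kernel} and \eqref{eq:Phi}, these bounds cover all three reasons for stopping:
\[
\PP(T\leq K)\leq Cn^2N^{-1/2}+A\Big(\frac1{\kappa q_0}+q_0\Big).
\]
This $A$ does not depend on $\kappa$. Put $A_*=8A/\epsilon$ and $\kappa=A_*/q_0$. For $\Lambda$ large enough, $\kappa\leq q_0^{-2}$ and $\PP(T\leq K)\leq\epsilon/2$.

\emph{Step 4: proof of (i).} On $\{T>K\}$, (R4) shows that both losses are at most
\[
\|r_k\|^2+C\kappa\delta_k\leq CM\kappa q_k=CMA_*(1-\rho)^k.
\]

\emph{Step 5: proof of (ii).} On $\{T>0\}$, let $U(u)=g(u,x_{n+1})-\theta^\top\Theta^{-1}r(u)$, and note that $\|\Theta^{-1}\theta\|\leq A$. The term $\bT\omega_k$ in \eqref{eq:step} leaves $U$ unchanged. Therefore $|U(\tw^{(k+1)})-U(\tw^{(k)})|\leq A\|e_k\|$ on $S_{k+1}$. By \eqref{eq:err} and $\kappa q_0=A_*$, we have $\E[\|e_k\|\ind_{S_{k+1}}]\leq A\sqrt{A_*q_k}$. The second-moment bound in Lemma~\ref{lem:pair} gives $\E\|G(\tw^{(0)})-G(w^{(0)})\|\leq A\sqrt{q_0}$. Since $U(w^{(0)})=g_{\rm lin}(x_{n+1})$,
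\[
\E\big[|U(\tw^{(K)})-g_{\rm lin}(x_{n+1})|\ind_{T>K}\big]\leq A\sqrt{A_*q_0}.
\]
On $\{T>K\}$, (R4) and $\|r_K\|^2\leq\kappa q_K$ give $|g(w^{(K)},x_{n+1})-U(\tw^{(K)})|\leq A\sqrt{A_*}(1-\rho)^{K/2}$. Markov's inequality proves (ii) outside a further event of probability $\epsilon/4$.

\emph{Step 6: proof of (iii).} For the encoding, take $\sign(0)=1$. On $\{T>k\}$, by \eqref{eq:disp} and \eqref{eq:tanh}, a ballot differs from $\sign(\tw_i^{(k)})$ with probability at most
\[
(1-|\tw_i^{(k)}|)/2+D_{k,i}/\kappa\leq D_{k,i}.
\]
By (R2), its list has expected length at most $C(\delta_kd+\kappa N)$. Each entry, and the end marker, takes $C\ln N$ bits. Since $K\kappa N\leq q_0d$, all clients together send at most $Aq_0d\ln N$ bits in expectation before round $\min(T,K)$. Markov's inequality proves (iii) outside a further event of probability $\epsilon/4$.

All requirements on $\Lambda$ are polynomial in $A$ and $1/\epsilon$, which completes the proof. \qed

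\subsection{Proof of Lemma~\ref{lem:pair}}
\emph{One layer.} Fix vectors $v,v'$ with entries at most $C\sqrt\kappa$ in absolute value, and put
\[
b=\frac{W^lv+\Delta W^lv'}{\sqrt N},\qquad V=\frac2N\big(\|v\|^2+\delta\|v'\|^2\big).
\]
The entries $b_\mu$ are independent. Each is a sum of independent centered terms of size at most $C\sqrt{\kappa/N}$, with total variance at most $V$. In particular, $\E b_\mu^4\leq3V^2+C\kappa V/N$. By (F1), it is very likely that $\|b\|_\infty^2\leq R\triangleq C(\kappa V+\kappa^3/N)$. Apply (F1) again to the variables $\min(b_\mu^2,R)$ and to their squares. Since $N\geq\kappa^3$, it is very likely that
\begin{equation}\label{eq:row}
\|b\|^2\leq C\Big(NV+\frac{\kappa^4}N\Big),\qquad\sum_\mu b_\mu^4\leq C\Big(NV^2+\kappa V+\frac{\kappa^7}{N^2}\Big).
\end{equation}
If $V\leq C$, then also $\|b\|_\infty\leq C\sqrt\kappa$. We use these bounds by induction on $l$, conditioning on the earlier layers.

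\emph{Forward pass.} The vector $z^l$, at either $u$ or $u'$, has the form $b$ with $V\leq C$. This gives the bounds on $x^l$ in \eqref{eq:B}.

Next, $\Delta z^l$ has the form $b$ with $v=\Delta x^{l-1}$ and $v'=x^{l-1}(u')$, so $V\leq C\delta$. Put $\delta'=\delta^2+\delta/\kappa^2$. As $\delta\geq\kappa^6/N^2$, \eqref{eq:row} gives
\[
\|\Delta z^l\|^2\leq C\delta N,\qquad\sum_\mu(\Delta z^l_\mu)^4\leq C\delta'N,
\]
and thus $\|\Delta x^l\|^2\leq C\delta N$.

The inequality $\E\|b\|^2\leq NV$ needs no bound on the entries of $v,v'$. By the same induction it gives $\E\|x^L\|^2\leq CN$ and $\E\|\Delta x^L\|^2\leq C\delta N$. Averaging over $a$ proves the two moment bounds.

\emph{Remainder.} Let $\dot z^l,\dot x^l$ be the derivatives at $u$ in the direction $u'-u$, and let $\chi^l=\Delta x^l-\dot x^l$, so that $\chi^0=0$. Then
\begin{gather*}
\Delta z^l-\dot z^l=\frac{W^l\chi^{l-1}+\Delta W^l\Delta x^{l-1}}{\sqrt N},\\
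|\chi^l_\mu|\leq C|\Delta z^l_\mu-\dot z^l_\mu|+C\min\big\{(\Delta z^l_\mu)^2,|\Delta z^l_\mu|\big\}.
\end{gather*}
Suppose $\|\chi^{l-1}\|^2\leq C\delta'N$ and $\|\chi^{l-1}\|_\infty\leq C\sqrt\kappa$. The first vector has the form $b$ with $V\leq C\delta'$, and $\kappa^4/N\leq\delta'N$. By \eqref{eq:row} and the bounds on $\Delta z^l$, the same two bounds hold for $\chi^l$. The vectors $\Delta x^L$ and $\chi^L$ are independent of $a$. Hence (F2) gives the bound on $\Delta g$ in \eqref{eq:first}, and also \eqref{eq:second}.

\emph{Backward pass.} By (F3), $\|W^l\|\leq C\sqrt N$ at $u$ and $u'$. The matrices $\partial x^L/\partial x^l$ and $B^l=\partial x^L/\partial z^l$ are products of factors $\diag(\sigma'(z^{l'}))$ and $W^{l'}/\sqrt N$. They have norm at most $C$ and are independent of $a$. Thus $\|\alpha^l\|\leq C\sqrt N$, and (F2) bounds the entries of $\alpha^l$.

By (F1), $\|\Delta W^l\|_F^2\leq C\delta N^2$. Changing one factor of $B^l$ at a time gives
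\[
\|\Delta B^l\|_F\leq C\sum_{l'}\big(\|\Delta z^{l'}\|+\|\Delta W^{l'}\|_F/\sqrt N\big)\leq C\sqrt{\delta N}.
\]
Since $\Delta\beta^l=(\Delta B^l)^\top a$ and $\|\Delta B^l\|\leq C$, (F2) gives the remaining bound. \qed

\subsection{Proof of Lemma~\ref{lem:regular}}
Work under $\QQ$. By Lemma~\ref{lem:neutral} and \eqref{eq:stand}, Lemma~\ref{lem:pair} applies to the following pairs, the last two for $k\geq1$:
\[
\begin{array}{c|cccc}
(u,u')&(w^{(k)},\tw^{(k)})&(w^{(0)},w^{(k)})&(\tw^{(k-1)},\bw^{(k)})&(\bw^{(k)},\tw^{(k)})\\\hline
\delta&\delta_k&80q_0/\rho&\delta_k&4q_k^2+q_k/\kappa^2
\end{array}
\]
The first two pairs give (R1) and (R4). Adding \eqref{eq:second} for the third pair and the last bound of \eqref{eq:first} for the fourth gives (R5). Fact (F1) gives (R2).

For (R3), fix an input and a layer, and let $\Delta$ refer to the first pair. Put $\widetilde x=x^{l-1}(\tw^{(k)})$ and $\beta=\beta^l(w^{(k)})$. By \eqref{eq:back}, the entry $(l,\mu,\nu)$ of $\Delta\nabla g$ is $(\Delta\beta^l_\mu\widetilde x_\nu+\beta_\mu\Delta x^{l-1}_\nu)/N$. The array $D_k^l$ is independent of $\widetilde x$, which depends only on earlier layers. It is also independent of $\beta$, which depends only on $(a,w^{(k)})$. Conditioning on each of these separately, (F1) and \eqref{eq:B} show that, very likely,
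\[
\max_\mu\sum_\nu(D_k^l)_{\mu\nu}\widetilde x_\nu^2+\max_\nu\sum_\mu(D_k^l)_{\mu\nu}\beta_\mu^2\leq C(\delta_kN+\kappa^2).
\]
Write $J'=J(w^{(k)})$. With \eqref{eq:first} we obtain
\begin{equation}\label{eq:mask}
\|(J_k-J')D_k^{1/2}\|_F^2\leq Cn(\delta_k+\kappa^2/N)^2\leq Cn\delta_k(\delta_k+\kappa^{-4}).
\end{equation}

Now condition on $(a,w^{(k)})$. Each entry of $J'D_kJ'^\top$ and of $J'D_k^2J'^\top$ is a sum of independent terms of size at most $C\kappa^2/N^2$, with total variance at most $C\delta_k\kappa^2/N^2$. By (F1) and \eqref{eq:stand}, it is very likely within $C\delta_k/\kappa^2$ of its mean. Hence
\[
\|J'D_k^{1/2}\|_F^2\leq Cn\delta_k,\qquad\|J'D_k^2J'^\top-s_kJ'J'^\top\|\leq Cn\delta_k/\kappa^2.
\]
Together with \eqref{eq:mask}, the first inequality proves the first part of (R3). It also gives $\|J_kD_k^2J_k^\top-J'D_k^2J'^\top\|\leq A\sqrt{q_0}\,q_k$.

For the second pair, \eqref{eq:back} and \eqref{eq:first} give $\|J'-J(w^{(0)})\|_F^2\leq Cn(q_0/\rho+\kappa/N)\leq Aq_0$. Thus $\|J'J'^\top-\bT\|\leq A\sqrt{q_0}$, and the triangle inequality proves the second part of (R3).

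A union bound over rounds and pairs of inputs gives $\QQ(\mathcal B)\leq Cn^2(K+1)Ne^{-\kappa}\leq e^{-\kappa/2}$. \qed

\subsection{Proof of Lemma~\ref{lem:kernel}}\label{ap:kernel}
The weights $w^{(0)}$ are uniform signs. Let $H^l$ and $\dot H^l$ be the Gram matrices, divided by $N$, of the vectors $\sigma(z^l)$ and $\sigma'(z^l)$ on the training inputs. Put $H^0=\Sigma^0$. Keeping only the last layer in \eqref{eq:back} gives $\Theta\succeq H^{L-1}\odot\dot H^L$.

Condition on the first $l-1$ layers, and suppose their features satisfy \eqref{eq:B}. Take two inputs with features $v,v'$ in layer $l-1$. The pairs
\[
(z_\mu,z_\mu')=N^{-1/2}\sum_\nu W^l_{\mu\nu}(v_\nu,v_\nu')
\]
are i.i.d., and their covariance is the corresponding block of $H^{l-1}$. Let $F(z,z')$ be $\sigma(z)\sigma(z')$ or $\sigma'(z)\sigma'(z')$. Its second and third derivatives are bounded by $C(1+|z|+|z'|)$.

Replacing the signs one at a time by standard Gaussians changes $\E F$ by at most
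\[
CN^{-3/2}\sum_\nu(|v_\nu|+|v'_\nu|)^3\leq C\sqrt{\kappa/N},
\]
by Taylor's theorem. Replacing the Gaussian covariance $H^{l-1}$ by $\Sigma^{l-1}$ changes $\E F$ by at most $C$ times their largest entrywise difference, by Gaussian interpolation. Finally, $\operatorname{Var}F\leq C$. By Chebyshev's inequality, the average over $\mu$ is within $N^{-1/4}$ of its mean except with probability $CN^{-1/2}$.

By induction, all entries of $H^l-\Sigma^l$ and $\dot H^l-\dot\Sigma^l$ are at most $CN^{-1/4}$ in absolute value, except with probability $Cn^2N^{-1/2}$. Then $\Theta\succeq(2\lambda-CnN^{-1/4})I\succeq\lambda I$. \qed

We also recall the standard reason why Assumption~\ref{as:ker} holds for nonaffine $\sigma$ and pairwise linearly independent inputs. Suppose $\Sigma^{l-1}$ is the Gram matrix of pairwise linearly independent vectors $v_j$. If $\Sigma^l$ or $\dot\Sigma^l$ were singular, then $\sum_jc_j\varsigma(v_j^\top z)=0$ for all $z$, with $\varsigma\in\{\sigma,\sigma'\}$ and, say, $c_1\neq0$. For each $j\geq2$, take a finite difference in a direction orthogonal to $v_j$ but not to $v_1$. This shows that all $(n-1)$-fold differences of $\varsigma$ vanish, so the continuous function $\varsigma$ is a polynomial. That is impossible, as $\sigma'$ is bounded and not constant. Induction and the Schur product theorem give the claim.

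\subsection{Proof of Lemma~\ref{lem:round}}
Write $D=D_k$, $q=q_k$ and $r=r_k$.

\emph{The Jacobian near $\tw^{(k)}$.} Let $\|u-\tw^{(k)}\|\leq\kappa$, and let $\Delta$ denote the change from $\tw^{(k)}$ to $u$. The weight matrices at $u$ still have norm at most $C\sqrt N$. By (R1) and \eqref{eq:back},
\begin{gather*}
\|\Delta z^l\|\leq C\|\Delta x^{l-1}\|+C\kappa,\qquad\|\Delta\alpha^l\|\leq C\|\Delta\beta^{l+1}\|+C\kappa,\\
\|\Delta\beta^l\|\leq C\sqrt\kappa\|\Delta z^l\|+C\|\Delta\alpha^l\|.
\end{gather*}
Starting from $\Delta x^0=0$ and $\Delta\alpha^L=0$, we get $\|\Delta x^l\|\leq C\kappa$ and $\|\Delta\beta^l\|\leq C\kappa^{3/2}$. So every entry of $J(u)$ is at most $C\kappa^{5/2}/N$ in absolute value. By (R2), (R3) and \eqref{eq:stand},
\begin{equation}\label{eq:near}
\|(J(u)-J_k)D^{1/2}\|_F^2\leq\frac{Cn\kappa^5(\delta_kN+\kappa)}{N^2}\leq\frac{Cn\delta_k}\kappa,\qquad\|J(u)D^{1/2}\|_F\leq Cn\sqrt q.
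\end{equation}

\emph{Local steps.} Fix a client and put $u_t=\varphi(h_t)$. Let $\Xi_t$ be the nonnegative diagonal matrix of trace one that holds the weights of the examples in minibatch $t$. With $\psi_t=\Xi_tr(u_t)$, the update \eqref{eq:local} is
\[
h_{t+1}=h_t-\frac\gamma{\tau q}\diag(\varphi'(h_t))J(u_t)^\top\psi_t.
\]
We claim that for all $t\leq\tau$,
\begin{equation}\label{eq:ind}
\|h_t-h_0\|_\infty\leq1/\kappa,\qquad\|h_t-h_0\|\leq\|r\|/\sqrt q,\qquad\|r(u_t)-r\|\leq\|r\|.
\end{equation}
The second bound implies $\|u_t-u_0\|\leq\sqrt\kappa$, so that \eqref{eq:near} applies at $u_t$. Assume \eqref{eq:ind} for all $t'<t$. Then $\|\psi_{t'}\|\leq\|\psi_{t'}\|_1\leq2\|r\|\leq2\sqrt{\kappa q}$. Summing the updates and using \eqref{eq:tanh} gives
\[
\|h_t-h_0\|_\infty\leq\frac{C\gamma\kappa^3}{N\sqrt q}\leq\frac{C\gamma}\kappa,\qquad\|h_t-h_0\|\leq\frac{C\gamma n\|r\|}{\sqrt q}.
\]
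These are the first two bounds. By the mean value theorem and \eqref{eq:tanh}, $u_t-u_0=\widetilde D_t(h_t-h_0)$ for a diagonal matrix $\widetilde D_t$ whose entries are within a factor $1\pm3/\kappa$ of those of $D$. Integrating $J$ along the segment from $u_0$ to $u_t$ and using \eqref{eq:near}, we get
\begin{equation}\label{eq:drift}
\|r(u_t)-r\|\leq Cn\sqrt q\,\|h_t-h_0\|\leq C\gamma n^2\|r\|\leq\|r\|.
\end{equation}
This proves \eqref{eq:ind}, and hence \eqref{eq:disp}.

\emph{Aggregation.} We have
\[
J_k(u_\tau-u_0)=-\frac\gamma{\tau q}\sum_{t<\tau}J_k\widetilde D_\tau\diag(\varphi'(h_t))J(u_t)^\top\psi_t.
\]
By \eqref{eq:tanh} and \eqref{eq:near}, each matrix in this sum is within $Aq/\sqrt\kappa$ of $J_kD^2J_k^\top$. By (R3), it is therefore within $A\sqrt{q_0}\,q$ of $s_k\bT$. Let $\omega_k$ be the average of $\psi_t$ over the steps and the participating clients, and let $\overline u$ be the average of their $u_\tau$. Then
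\[
\|J_k(\overline u-\tw^{(k)})+\gamma_k\bT\omega_k\|\leq A\sqrt{q_0}\,\|r\|.
\]
The corresponding average of the $\Xi_t$ has mean $\Omega$, so \eqref{eq:drift} gives both bounds on $\omega_k$.

Given the clients and minibatches, the rounding error $\zeta=\bw^{(k+1)}-\overline u$ has independent centered entries. By \eqref{eq:tanh},
\begin{equation}\label{eq:var}
D_{k,i}/(2M)\leq\operatorname{Var}\zeta_i\leq2D_{k,i}/M.
\end{equation}
Thus $\E\|J_k\zeta\|^2\leq Aq$ by (R3). On $E_{k+1}$, (R5) bounds the squared norm of the remaining part of $e_k$ by $A(\kappa q^2+q)$. Adding the three contributions proves \eqref{eq:err}. \qed

\subsection{Proof of Proposition~\ref{prop:tight}}
(a) Take $n$ rows of a Hadamard matrix as inputs, and put $y_j=1/N$. The kernel in Assumption~\ref{as:ker} is the identity. For binary weights, $Ng(w,x_j)=\sum_{\mu,\nu}a_\mu W^1_{\mu\nu}x_{j,\nu}$ is a sum of an even number of signs, so it is an even integer. Every residual is therefore at least $1/N$ in absolute value, and $f\geq1/(2N^2)=1/(2d)$.

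(b) Let $k=K-1$ and use the stopped process. Condition on $\mathcal F_k$ with $T>k$, and on the clients and minibatches of round $k$. On $E_K$, the first entry of $r_K$ is the sum of a constant, the variable $Y=(J_k\zeta)_1$, and the remainder in (R5). The remainder is at most $A\sqrt{q_0q_K}$ in absolute value, because $\kappa q_K\leq q_0$ and $1/\kappa\leq q_0$.

By \eqref{eq:var}, (R3) and $\Theta\succeq\lambda I$,
\[
\operatorname{Var}Y\geq\frac{(J_kD_k^2J_k^\top)_{11}}{2M}\geq\frac{q_K}{A}.
\]
The independent summands of $Y$ have size at most $C\kappa/N\leq C\sqrt{q_K}/\kappa^3$. By the Berry--Esseen theorem, $Y$ lies in any given interval of length $A\sqrt{q_0q_K}$ with probability at most $A\sqrt{q_0}\leq\epsilon$. So, outside an event of probability $2\epsilon$, we have $T>K$ and $\|r_K\|^2\geq q_0q_K$. The claim follows from $\Omega\succeq n^{-2}I$. \qed

\end{document}
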